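# A Converse to the Generalized Gaussian Min-Max Theorem and its Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex Gaussian min-max theorem (CGMT) trades a Gaussian matrix for a few Gaussian vectors. Akhtiamov, Bosch, Ghane, Varma and Hassibi extended it to matrices made of independent blocks, and asked about dependent blocks. We determine exactly when the trade is possible. For every fixed pattern of dependence, either a bounded number of vectors predicts all convex-concave min-max values to any prescribed leading-order accuracy, or the number of vectors must grow linearly with the dimension. The first case occurs if and only if the covariance has a contractive square root. For two correlated blocks, no auxiliary optimization with few vectors improves on ignoring the correlation by more than a constant factor. For a pair of sources related by a flip, a new auxiliary optimization is asymptotically exact up to correlation $3/5$, and none with few vectors works beyond it.

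## I. Introduction and Motivation

Let each of $G_1,\dots,G_k\in\mathbb R^{n\times d}$ have i.i.d. $\mathcal N(0,1)$ entries, let $\Sigma_1,\dots,\Sigma_k$ be positive semidefinite (PSD), and let $g_\ell\in\mathbb R^d$ and $h_\ell\in\mathbb R^n$ be independent standard Gaussian vectors. Consider the *primary optimization* (PO)

$$\min_{w\in\mathcal S_w}\max_{v\in\mathcal S_v}\ \sum_{\ell=1}^k v_\ell^TG_\ell\Sigma_\ell^{1/2}w+\psi(w,v)$$

and the *auxiliary optimization* (AO)

$$\min_{w\in\mathcal S_w}\max_{v\in\mathcal S_v}\ \sum_{\ell=1}^k\Big[\|v_\ell\|\,g_\ell^T\Sigma_\ell^{1/2}w+\|\Sigma_\ell^{1/2}w\|\,h_\ell^Tv_\ell\Big]+\psi(w,v).$$

For $k=1$ and convex-concave problems, the CGMT [3] shows that the two values concentrate around the same number. Akhtiamov et al. [1] proved this for every $k$, provided the $G_\ell$ are independent, by finding a new pair of processes to which Gordon's inequality [2] applies. They close by asking for further pairs, especially with dependent $G_\ell$.

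The AO is useful because of its shape. Randomness enters through a few vectors, each paired linearly with one variable and multiplied by a scalar function of the other. In this paper we allow *any* random vectors and *any* continuous scalar functions, subject to a norm bound, and determine when a problem of this shape can predict the PO. We find:

- **A necessary and sufficient condition** for an AO with few vectors to exist. When it fails, linearly many vectors are needed, the same order as for writing down the matrix itself (Theorem 2).
- **An obstruction to Gordon's method.** A smooth comparison pair of low order requires correlated sources to have commuting covariances (Theorem 3). For two sources this is also sufficient.
- **A critical correlation** for every pair of sources. It can be zero, and for positive definite covariances it equals one exactly when they commute (Theorems 4 and 5). In one example it is $3/5$, and the AO attaining it cannot come from a smooth comparison pair (Theorem 6).

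Section III fixes the setting, Section IV states the general results, and Section V applies them. The proofs are in the Appendix.

## II. Related works

Mallory, Huang and Austern [4] extended the generalized CGMT to covariances that are sums of Kronecker products of PSD matrices. Bosch and Panahi [5] proposed an AO for a single repeated block. Ghane, Malik and Hassibi [6] showed that this particular AO fails at leading order, and proved that a nested min-max-min-max problem is asymptotically correct. Bosch [7] proved a one-sided comparison without convexity, also with an extra layer of optimization, and identified a skew-symmetric term that obstructs the usual argument.

The negative results in [6] and [7] concern specific auxiliary processes. They leave open whether another choice restores the plain min-max form. Remark 2 gives more detail.

## III. Preliminaries

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean or Frobenius norm and inner product. We write $\mathcal D_k$ for the set of PSD $k\times k$ matrices of trace at most one.

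### A. Gaussian matrices with dependent blocks

Fix $M_1,\dots,M_N\in\mathbb R^{p\times k}$ and let $\Gamma_1,\dots,\Gamma_N$ be independent $n\times n$ standard Gaussian matrices. For $W\in\mathbb R^{n\times p}$ and $V\in\mathbb R^{n\times k}$ put

$$X(W,V)=\sum_{\nu=1}^N\langle V,\Gamma_\nu WM_\nu\rangle .$$

This is the bilinear form of a $k\times p$ array of $n\times n$ Gaussian blocks, in which corresponding entries of different blocks have an arbitrary covariance. Blocks with comparable sides reduce to square ones by restriction or padding.

The law of $X$ is determined by the *covariance map* $\Lambda(\rho)=\sum_\nu M_\nu\rho M_\nu^T$, since

$$\mathbb E\,X(W,V)X(W',V')=\langle\Lambda(V^TV'),W^TW'\rangle. \tag{1}$$

Its adjoint is $\Lambda^*(\sigma)=\sum_\nu M_\nu^T\sigma M_\nu$. The map $\Lambda$ stays fixed as $n$ grows.

A *problem* consists of nonempty compact convex subsets $\mathcal S_w,\mathcal S_v$ of the unit balls and a continuous convex-concave function $\psi$. Its primary value is $\Phi=\min_{\mathcal S_w}\max_{\mathcal S_v}(X+\psi)$. The maximum of $X$ is of order $\sqrt n$, which is what "leading order" means below.

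### B. Gordon's conditions and the generalized CGMT

Let $Y,Z$ be centered Gaussian processes, with $Z$ independent of $X$. Let $D(W,V;W',V')$ be the covariance function of $X+Z$ minus that of $Y$. We call $(X+Z,Y)$ a *Gordon pair* if

$$D\le0\ \text{ when }W=W',\qquad D\ge0\ \text{ when }W\ne W'. \tag{2}$$

For continuous covariances these are the hypotheses of Gordon's inequality. A *product map* is a map $\rho\mapsto\langle Q,\rho\rangle P$ with $P,Q\succeq0$.

**Theorem 1** ([1]; in this generality [4, Theorem 5]). *Suppose that $\Lambda(\rho)=\sum_{j=1}^M\langle Q_j,\rho\rangle P_j$ is a sum of product maps. With independent standard Gaussian $g_j,h_j,\gamma_j$, let*

$$Y=\sum_j\Big[\|VQ_j^{1/2}\|\langle g_j,WP_j^{1/2}\rangle+\|WP_j^{1/2}\|\langle h_j,VQ_j^{1/2}\rangle\Big],\qquad Z=\sum_j\gamma_j\|WP_j^{1/2}\|\|VQ_j^{1/2}\|.$$

*Then $(X+Z,Y)$ is a Gordon pair. For every problem, $c\in\mathbb R$ and $t>0$, the value $\phi=\min\max(Y+\psi)$ satisfies*

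$$\mathbb P(|\Phi-c|>t)\le2^M\,\mathbb P(|\phi-c|>t). \tag{3}$$

### C. General auxiliary optimizations

An *auxiliary process of order $m\ge1$* is a random function

$$Y(W,V)=\langle g(V),W\rangle+\langle h(W),V\rangle,\qquad g(V)=\sum_{j=1}^m\beta_j(V)g_j,\quad h(W)=\sum_{j=1}^m\alpha_j(W)h_j .$$

Here $g_j\in\mathbb R^{n\times p}$, $h_j\in\mathbb R^{n\times k}$, and $\alpha_j,\beta_j$ are continuous real functions on the unit balls. All of these may be random, with any joint law, Gaussian or not. They may depend on $n$ and $\Lambda$, but not on the problem.

We call $Y$ *$K$-bounded* if $\mathbb E\max\|g\|+\mathbb E\max\|h\|\le K\sqrt n$. With $\phi=\min_{\mathcal S_w}\max_{\mathcal S_v}(Y+\psi)$, its *error* is

$$\operatorname{err}(Y)=\sup_{\text{problems}}\mathbb E\,|\phi-\mathbb E\Phi| .$$

By (3) and Gaussian concentration, the process in Theorem 1 has order $M$ and error $O(1)$. For any $\Lambda$, the process $X$ itself has order $kn$ and error $O(1)$. Both are $K$-bounded with $K$ independent of $n$.

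### D. Correlated sources

Let $d=pn$, and let the vectors $((G_1)_{ij},\dots,(G_k)_{ij})$ be i.i.d. $\mathcal N(0,R)$ for a correlation matrix $R$. For $A_\ell\in\mathbb R^{p\times p}$ and $w=\operatorname{vec}W$, the process

$$X=\sum_{\ell=1}^kv_\ell^TG_\ell(A_\ell\otimes I_n)w\qquad\text{has}\qquad\Lambda(\rho)=\sum_{\ell,\ell'}R_{\ell\ell'}\,\rho_{\ell\ell'}A_\ell^TA_{\ell'}. \tag{4}$$

The case $R=I$ is covered by [1]. PSD matrices $A_\ell$ give the PO of Section I, with $\Sigma_\ell=A_\ell^2\otimes I_n$.

## IV. Main results

**Definition.** A *contractive root* of $\Lambda$ assigns to each $\rho\in\mathcal D_k$ a matrix $\xi(\rho)$ with $p$ columns in $\ell_2$, such that

$$\xi(\rho)^T\xi(\rho)=\Lambda(\rho), \tag{5}$$

$$\big\|\big(\xi(V^TV)-\xi(V'^TV')\big)a\big\|^2\le a^T\Lambda\big((V-V')^T(V-V')\big)a \tag{6}$$

for all $a\in\mathbb R^p$ and all $V,V'$ of the same size, with $k$ columns and norm at most one.

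The definition involves $\Lambda$ only on symmetric matrices, and does not involve $n$. It suffices to check (6) for matrices with $2k$ rows. Taking $V=\rho^{1/2}$ in (6) shows that $\xi$ is continuous. In the classical case $\xi=\|v\|$, and (6) is the triangle inequality.

**Lemma 1.** *The maps with a contractive root form a closed convex cone containing all product maps. The cone is preserved when $\Lambda(\rho)$ is replaced by $P\Lambda(O\rho O^T)P^T$, with $O$ orthogonal and $P$ arbitrary.*

Given a root, let $\xi^{(j)}$ consist of its first $j$ rows, and put $\eta(\sigma)=\Lambda^*(\sigma)^{1/2}$. With independent standard Gaussian $\mathsf g\in\mathbb R^{n\times j}$ and $\mathsf h\in\mathbb R^{n\times k}$, define

$$Y_j(W,V)=\big\langle\mathsf g\,\xi^{(j)}(V^TV),W\big\rangle+\big\langle\mathsf h\,\eta(W^TW),V\big\rangle. \tag{7}$$

This process has order $\max(jp,k^2)$. For $n\ge j$ it is $K$-bounded, with $K$ depending only on $\Lambda$.

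**Theorem 2 (Existence of an AO).** *Fix a covariance map $\Lambda$.*

1. *If $\Lambda$ has a contractive root, then $\lim_{j\to\infty}\limsup_{n\to\infty}\operatorname{err}(Y_j)/\sqrt n=0$. If the root has only $j$ rows, then $\operatorname{err}(Y_j)=o(\sqrt n)$.*
2. *If $\Lambda$ has no contractive root, then for every $K$ there is $c>0$ such that, for all $n$, every $K$-bounded auxiliary process of order $m\le cn$ has*
$$\operatorname{err}(Y)\ge c\sqrt n .$$

The idea behind Part 2 is that a map $g$ with low-dimensional range cannot distinguish matrices $V$ with the same Gram matrix. By concentration of measure, a tiny move lets the maximizing player obtain the field $g$ of any typical such matrix. So $g$ acts like a function of $V^TV$, and two explicit test problems then force (5) and (6).

For Gordon pairs the obstruction is stronger, and it also covers processes that are nonlinear in both variables. Call a process on a nonempty open product set *smooth of order $m$* if it equals

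$$\sum_{j=1}^m\big[\beta_j(V)F_j(W)+\alpha_j(W)H_j(V)\big],$$

where $\alpha_j,\beta_j$ are deterministic $C^2$ functions, and $F_j,H_j$ are centered jointly Gaussian processes that are $C^2$ in mean square. The processes $Y,Z$ of Theorem 1 are smooth wherever the norms in them are nonzero.

**Theorem 3 (Gordon pairs).** *Suppose that $(X+Z,Y)$ is a Gordon pair on some open product set, with $Y$ and $Z$ smooth of order $m<n/2$. Then $\Lambda$ vanishes on skew-symmetric matrices. In the model (4) with PSD $A_\ell$, this means*

$$R_{\ell\ell'}\ne0\ \Longrightarrow\ \Sigma_\ell\Sigma_{\ell'}=\Sigma_{\ell'}\Sigma_\ell .$$

**Remark 1.** In Part 2 of Theorem 2, suppose also that $Y$ is Gaussian with bounded variance. For large $n$, some problem has $|\mathbb E\phi-\mathbb E\Phi|\ge c\sqrt n/2$. Center (3) at $\mathbb E\phi$ and take $t=c\sqrt n/4$. Gaussian concentration shows that any constant replacing $2^M$ must be $e^{\Omega(n)}$.

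**Remark 2.** The nested problem of [6] optimizes over Gram matrices before $W$ and $V$, so it is consistent with Theorem 2. Our theorem says exactly when that extra layer can be avoided. The reduction of $\mathbb E\Phi$ to a problem with a few Gaussian vectors, which Lemma 3 below contains, is also obtained in [6] in a different form. What is new in Part 1 is that (6) makes the plain min-max of (7) correct.

## V. Applications

We take $k=2$ in (4), write $r=R_{12}$, and denote the covariance map by $\Lambda_r$.

### A. Two correlated blocks

The simplest dependent model is $X=v_1^TG_1w_1+v_2^TG_2w_2$, where corresponding entries of the two $n\times n$ blocks have correlation $r$. It is (4) with $A_1=e_1e_1^T$ and $A_2=e_1e_2^T$, and $\Lambda_r(\rho)$ is the entrywise product $R\circ\rho$.

**Theorem 4.** *For every $r\ne0$ and $K$ there is $c>0$ such that every $K$-bounded auxiliary process of order at most $cn$ has*

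$$\operatorname{err}(Y)\ge|r|\sqrt n/12 .$$

*The AO of [1], which treats the blocks as independent, has error at most $3|r|\sqrt n+O(1)$.*

Thus no nonzero correlation can be allowed in a general theorem of the form proved in [1]. The case $r=1$ is the repeated block, where Theorem 4 extends the counterexample of [6] from one AO to every $K$-bounded AO of order at most $cn$.

### B. The critical correlation of two sources

**Theorem 5.** *For all $A_1,A_2$ there is $r_*\in[0,1]$ such that $\Lambda_r$ has a contractive root exactly when $|r|\le r_*$. Moreover:*

1. *If $A_1,A_2$ are the orthogonal projections onto two distinct, non-perpendicular lines in $\mathbb R^2$, then $r_*=0$.*
2. *If $A_1,A_2$ are invertible, then $r_*>0$.*
3. *If $A_1,A_2$ are positive definite, then $r_*=1$ if and only if they commute.*
4. *If $A_1,A_2$ are PSD and $n$ is large, a Gordon pair as in Theorem 3 exists if and only if $r=0$ or they commute.*

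### C. A source and its flipped copy

Let

$$A_1=\begin{pmatrix}2&0\\0&1\end{pmatrix},\qquad A_2=A_1\Pi,\qquad\Pi=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Each sample of the second source is then an $r$-correlated copy of a sample of the first, with its two halves exchanged. This is a simple model of data augmentation. For symmetric $\rho$,

$$\Lambda_r(\rho)=\begin{pmatrix}4\rho_{11}+\rho_{22}&5r\rho_{12}\\5r\rho_{12}&\rho_{11}+4\rho_{22}\end{pmatrix}.$$

**Theorem 6.** *In this model $r_*=3/5$. At $r=3/5$, a contractive root is the $4\times2$ matrix*

$$\xi(\rho)=\frac1{\sqrt{\operatorname{tr}\rho}}\begin{pmatrix}\rho+(\operatorname{tr}\rho)I_2\\ \sqrt{\det\rho}\;I_2\end{pmatrix},\qquad\xi(0)=0. \tag{8}$$

*For every $|r|\le3/5$, some auxiliary process of order $16$ has error $o(\sqrt n)$. No Gordon pair as in Theorem 3 exists when $r\ne0$. When $|r|>2/5$, the map $\Lambda_r$ is not a sum of product maps, even on symmetric matrices.*

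For $2/5<|r|\le3/5$, then, an asymptotically exact AO exists although no process covered by Theorem 1 even has the same variances as $X$.

## VI. Conclusion and future work

For fixed block patterns, the form of the generalized CGMT extends precisely to the covariances with a contractive root. This class is strictly larger than the one reached by smooth Gordon pairs, yet it excludes two arbitrarily weakly correlated blocks.

Our positive result concerns optimal values at leading order and gives no rate. It would be interesting to find a rate, a formula for $r_*$ for all pairs of sources, and a criterion for block patterns that grow with $n$.

## Appendix A. Proof of Theorem 2, Part 2

We use two standard facts.

**(F1)** With probability at least $1-2e^{-t^2/2}$, all singular values of an $n\times s$ standard Gaussian matrix, $s\le n$, lie within $\sqrt s+t$ of $\sqrt n$ [8].

**(F2)** There is a universal $c_0>0$ such that, for Haar $O\in SO(s)$, $s\ge3$, and every Borel set $\mathcal A$,
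$$\mathbb P(O\in\mathcal A)\,\mathbb P(\operatorname{dist}(O,\mathcal A)\ge\delta)\le e^{-c_0s\delta^2}.$$
This is concentration of the Frobenius distance to $\mathcal A$ [9, Chapter 5].

Write $|B|_a=(a^T\Lambda(B^TB)a)^{1/2}$, which is a Euclidean seminorm in $B$. The notation $o_P(1)$ means convergence to zero in probability.

**Lemma 2.** *Along a sequence $n\to\infty$, let $Y$ be $K$-bounded and of order $m=o(n)$, with $\operatorname{err}(Y)\le\epsilon_n\sqrt n$. There are random maps $\zeta_n:\mathcal D_k\to\mathbb R^{n\times p}$ with the following property. Fix a unit vector $a$ and $B_1,B_2$ in the unit ball of $\mathbb R^{2k\times k}$, and let $\rho_i=B_i^TB_i$. Then there are random variables $\theta_n,\theta_n'\ge0$, each of mean at most $\epsilon_n$, such that*

$$\big|\,\|\zeta_n(\rho_1)a\|-|B_1|_a\big|\le\theta_n+o_P(1), \tag{9}$$

$$|B_1+B_2|_a\le\big\|(\zeta_n(\rho_1)+\zeta_n(\rho_2))a\big\|+2\theta_n'+o_P(1). \tag{10}$$

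*Proof.* Let $s=\lceil\sqrt{mn}\rceil$, so that $m=o(s)$ and $s=o(n)$. Let $U\in\mathbb R^{n\times s}$ be a uniformly random isometry, independent of everything else. Matrices with $k$ columns are padded with zero rows so that they lie in $\mathbb R^{s\times k}$. Define

$$f(B)=g(UB)/\sqrt n,\qquad\zeta_n(\rho)=f(\rho^{1/2}).$$

**Step 1: the $h$ term is negligible.** Let $P$ project onto the span of all columns of $h_1,\dots,h_m$. Its rank is at most $mk$. Writing $U=\Gamma(\Gamma^T\Gamma)^{-1/2}$ with $\Gamma$ Gaussian, (F1) gives $\|PU\|_{op}=o_P(1)$. Hence

$$\max_{\|W\|,\|B\|\le1}|\langle h(W),UB\rangle|\le\|PU\|_{op}\max\|h\|=o_P(\sqrt n).$$

**Step 2: a small move changes the field.** We claim that, for fixed $B$ with $\rho=B^TB\in\mathcal D_k$,

$$\min_{\|\tilde B\|\le1}\Big(\|\tilde B-B\|+\|f(\tilde B)-\zeta_n(\rho)\|\Big)=o_P(1). \tag{11}$$

Write $B=Q\rho^{1/2}$ with $Q\in SO(s)$. Replace $U$ by $UO$, with $O$ independent and Haar on $SO(s)$. This does not change its law. Fix $L,\delta>0$ and condition on $Y$ and $U$. Outside an event of probability at most $K/L$, the map

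$$O\mapsto g(UO\rho^{1/2})/\sqrt n$$

takes values in a ball of radius $L$ in a space of dimension at most $m$. Partition that ball into at most $J=(1+4L/\delta)^m$ Borel sets of diameter at most $\delta$. Their preimages partition $SO(s)$ into cells.

Call a cell large if its measure is at least $\delta/J$. Then $O$ lies in a large cell with probability at least $1-\delta$. By (F2), the Haar matrix $OQ$ is at distance less than $\delta$ from *every* large cell, except with probability at most $J^2\delta^{-1}e^{-c_0s\delta^2}=o(1)$.

On these two events, the cell of $O$ contains some $O'$ with $\|O'-OQ\|<\delta$. For $\tilde B=O^TO'\rho^{1/2}$, both terms in (11) are at most $\delta$. Since $L$ and $\delta$ are arbitrary, (11) follows.

**Step 3: two test problems.** Take $\mathcal S_w=\{ua^T:\|u\|\le1\}$. We have $X(ua^T,UB)=\langle u,\tilde\Gamma b\rangle$, where $\tilde\Gamma=[\Gamma_1^TU,\dots,\Gamma_N^TU]$ and $b$ stacks the vectors $BM_\nu^Ta$. Given $U$, the matrix $\tilde\Gamma$ is $n\times Ns$ standard Gaussian. Also $\|b\|=|B|_a$. By (F1), conditionally on $U$,

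$$\mathbb E\max_{\|B\|\le1}\Big|\min_{W\in\mathcal S_w}X(W,UB)+\sqrt n\,|B|_a\Big|=O(\sqrt s)=o(\sqrt n). \tag{12}$$

Both problems below depend only on $U$. So in each of them $|\phi-\mathbb E[\Phi\mid U]|/\sqrt n$ has mean at most $\epsilon_n$. These are the variables $\theta_n$ and $\theta_n'$.

First take $\mathcal S_v=\{U\rho_1^{1/2}\}$ and $\psi=0$. By (12) and Step 1,

$$\mathbb E[\Phi\mid U]/\sqrt n=-|B_1|_a+o(1),\qquad\phi/\sqrt n=-\|\zeta_n(\rho_1)a\|+o_P(1).$$

This proves (9).

Next choose a linear functional $\lambda\le|\cdot|_a$ on $\mathbb R^{s\times k}$ with $\lambda(B_1+B_2)=|B_1+B_2|_a$. Take $\mathcal S_v=\{UB:\|B\|\le1\}$ and $\psi=\sqrt n\,\lambda(U^TV)$. Since $\max_{\|B\|\le1}(\lambda(B)-|B|_a)=0$, the minimax theorem and (12) give $\mathbb E[\Phi\mid U]=o(\sqrt n)$.

In the AO, bound the maximum from below by the average over the two points $U\tilde B_1,U\tilde B_2$ supplied by (11). Using Step 1,

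$$\frac\phi{\sqrt n}\ge\min_{\|u\|\le1}\frac12\sum_{i=1}^2\Big[\langle u,f(\tilde B_i)a\rangle+\lambda(\tilde B_i)\Big]-o_P(1)=\frac{|B_1+B_2|_a-\|(\zeta_n(\rho_1)+\zeta_n(\rho_2))a\|}2-o_P(1).$$

This proves (10). ∎

*Proof of Part 2.* Suppose the conclusion fails for some $K$. Taking $c=1,\frac12,\frac13,\dots$ gives a sequence as in Lemma 2 with $\epsilon_n\to0$. We construct a root.

Let $\mathcal B$ be the set of rational matrices in the unit ball of $\mathbb R^{2k\times k}$. Pass to a subsequence along which the error terms in (9) and (10) tend to zero almost surely, for all $B_1,B_2\in\mathcal B$ and all $a$ in a countable dense set of unit vectors. Fix such an outcome.

By (9), the matrices $\zeta_n(\rho_1)^T\zeta_n(\rho_2)$ are bounded in $n$, so they all converge along a further subsequence. The limit is a positive semidefinite kernel on a countable set. It therefore equals $\xi(\rho_1)^T\xi(\rho_2)$ for some matrices $\xi(\rho)$ with columns in $\ell_2$. Now (9) gives (5), and (10) with the parallelogram law gives

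$$\|(\xi(\rho_1)-\xi(\rho_2))a\|^2\le2|B_1|_a^2+2|B_2|_a^2-|B_1+B_2|_a^2=|B_1-B_2|_a^2 .$$

In particular $B\mapsto\xi(B^TB)$ is Lipschitz on $\mathcal B$ and extends to the unit ball. The extension is invariant under rational orthogonal matrices, which are dense in $O(2k)$. So it depends only on $B^TB$, and it is a contractive root. ∎

## Appendix B. Proof of Theorem 2, Part 1

Divide $X$, $Y_j$ and $\psi$ by $\sqrt n$, so that all standard Gaussian entries now have variance $1/n$. Fix $\mu\in(0,1)$. We use these conventions:

- $C$ depends only on $M_1,\dots,M_N$. Constants in $O(\cdot)$ may also depend on $\mu$.
- $o(1)$ tends to zero in $L^2$ as $n\to\infty$, for fixed $\mu$ and $j$, uniformly over problems.
- $\approx$, $\lesssim$ and $\gtrsim$ allow an error $C\sqrt\mu+o(1)$ that does not depend on $W$ or $V$.

The proof of the next lemma follows a characteristic of a Hamilton–Jacobi equation, a method from mean-field spin systems [10, 11]. The resulting path is the "frozen" interpolation described in [7, Remark 3.2].

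**Lemma 3.** *For large $n$ and every problem, there are deterministic $\rho\in\mathcal D_k$, $\sigma\in\mathcal D_p$ and PSD matrices $S,T$ of norm at most $C/\sqrt\mu$ with the following property. Let $g,h$ be independent, with i.i.d. rows $\mathcal N(0,A/n)$ and $\mathcal N(0,B/n)$, where $A=\Lambda(\rho)+\mu I$ and $B=\Lambda^*(\sigma)+\mu I$. Then there are functions $\hat W\in\mathcal S_w$, $\hat V\in\mathcal S_v$ of $(g,h)$ such that*

$$\hat W^T\hat W=\sigma+o(1),\quad\hat V^T\hat V=\rho+o(1),\quad g^T\hat W=-AS+o(1),\quad h^T\hat V=BT+o(1), \tag{13}$$

*and, for all $V\in\mathcal S_v$ and $W\in\mathcal S_w$,*

$$\langle h,V\rangle-\langle S,\Lambda(\hat V^TV)\rangle+\psi(\hat W,V)\lesssim\mathbb E\Phi, \tag{14}$$

$$\langle g,W\rangle+\langle T,\Lambda^*(\hat W^TW)\rangle+\psi(W,\hat V)\gtrsim\mathbb E\Phi. \tag{15}$$

*Proof.* **Step 1: the equation.** Let $x=(A,B,P,Q)$ consist of arbitrary symmetric matrices $\succeq\frac\mu2I$, of sizes $p,k,p,k$. Let $g,h$ have row covariances $A/n,B/n$, independently of each other and of $X$. For $t\in[0,1]$, let $F(t,x)$ be the expected min-max value of

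$$\sqrt t\,X+\langle g,W\rangle+\langle h,V\rangle+\tfrac12\langle P,W^TW\rangle-\tfrac12\langle Q,V^TV\rangle+\psi. \tag{16}$$

This objective is strongly convex-concave. It has a unique saddle point $(\hat W,\hat V)$, which moves by at most $2/\mu$ times the largest change in the gradient of the smooth terms. In particular the saddle point is $(C/\mu)$-Lipschitz in $(\Gamma,g,h)$.

The saddle point is the gradient of the value in $(g,h)$, and the value is concave in $g$ and convex in $h$. So the Jacobian $J=\partial(\hat W,\hat V)/\partial(g,h)$ exists almost everywhere, is symmetric, and has $\|J\|_{op}\le2/\mu$. With subscripts denoting rows, the matrices

$$\hat S=-\frac1n\sum_i\frac{\partial\hat W_i}{\partial g_i},\qquad\hat T=\frac1n\sum_i\frac{\partial\hat V_i}{\partial h_i}$$

are PSD. Let $S,T,\sigma,\rho$ be the means of $\hat S,\hat T,\hat W^T\hat W,\hat V^T\hat V$. The envelope theorem and Gaussian integration by parts give

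$$\nabla_xF=\tfrac12(-S,T,\sigma,-\rho),\qquad\mathbb E\,g^T\hat W=-AS,\qquad\mathbb E\,h^T\hat V=BT. \tag{17}$$

We restrict $x$ to a compact convex set depending only on $\mu$ and $\Lambda$, large enough for Step 2. By the Gaussian Poincaré inequality, the value and the four matrices on the left sides in (13) have variance $O(1/n)$.

On this set $\nabla_xF$ is bounded and Lipschitz in $x$, uniformly in $t$, $n$ and the problem. To see this, write $g=g^0A^{1/2}$ and $h=h^0B^{1/2}$, and use the smooth coordinates $(A^{1/2},B^{1/2},P,Q)$. In them the gradient is the symmetric part of $\mathbb E(g^{0T}\hat W,h^{0T}\hat V,\frac12\hat W^T\hat W,-\frac12\hat V^T\hat V)$, and the saddle point has Lipschitz constant $C(1+\|g^0\|+\|h^0\|)/\mu$.

Next, $\partial_tF=\mathbb E\,X(\hat W,\hat V)/(2\sqrt t)$, where $X=\sum_{\nu,i,l}(\Gamma_\nu)_{il}W_l^TM_\nu V_i$. Let $b_{\nu il}$ be the gradient of $W_l^TM_\nu V_i$ at the saddle point. It has $M_\nu\hat V_i$ in row $l$ of its $W$ part, $M_\nu^T\hat W_l$ in row $i$ of its $V$ part, and zeros elsewhere.

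Adding a bilinear term to (16) produces the same saddle point as shifting $(g,h)$ by the gradient of that term at the new saddle point. Hence the derivative of $(\hat W,\hat V)$ in $(\Gamma_\nu)_{il}$ is $\sqrt t\,Jb_{\nu il}$ almost everywhere. Integration by parts gives

$$\partial_tF=\frac1{2n}\sum_{\nu,i,l}\mathbb E\langle b_{\nu il},Jb_{\nu il}\rangle=\frac12\mathbb E\Big[\langle\hat T,\Lambda^*(\hat W^T\hat W)\rangle-\langle\hat S,\Lambda(\hat V^T\hat V)\rangle\Big]+O(1/n).$$

The two displayed terms come from the $hh$ and $gg$ blocks of $J$. The mixed blocks contribute $1/n$ times a sum of $Npk$ terms, each an $n\times n$ submatrix of $J$ evaluated on two vectors of norm at most $C$. The variance bound now yields

$$\partial_tF=H(\nabla_xF)+O(n^{-1/2}), \tag{18}$$

where $H$ is the quadratic form

$$H\big(\tfrac12(-S,T,\sigma,-\rho)\big)=\tfrac12\langle T,\Lambda^*(\sigma)\rangle-\tfrac12\langle S,\Lambda(\rho)\rangle .$$

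**Step 2: the characteristic.** Let $x_1=(\mu I,\mu I,\mu I,\mu I)$, so that $|F(1,x_1)-\mathbb E\Phi|\le C\sqrt\mu$. From now on, $S,T,\sigma,\rho$ denote the values at $(1,x_1)$. Put $\pi=\nabla_xF(1,x_1)$ and

$$x_t=x_1+(1-t)\nabla H(\pi)=x_1+(1-t)\big(\Lambda(\rho),\Lambda^*(\sigma),\Lambda(T),\Lambda^*(S)\big).$$

All four components of $x_t$ lie between $\mu I$ and $(C/\mu)I$. For $\|y\|\le\mu/2$ define

$$u(t,y)=F(t,x_t+y)-F(1,x_1)-\langle\pi,y\rangle-(1-t)H(\pi).$$

Since $H$ is quadratic, (18) becomes $\partial_tu=H(\nabla u)+O(n^{-1/2})$. Also $u(1,0)=0$ and $\nabla u(1,0)=0$.

Choose $L=O(1)$ such that $\nabla u$ is $L$-Lipschitz in $y$ and $\|\nabla u\|\le L\mu$. Let

$$\omega(t)=\max_{\|y\|\le\mu/2}\big(|u(t,y)|-L\|y\|^2\big),\qquad e(t)=\|\nabla u(t,0)\| .$$

Then $\omega$ is Lipschitz and $\omega(1)=0$. Testing $y=\pm\nabla u(t,0)/(3L)$ gives $\omega\ge e^2/(6L)$.

Comparing a maximizer $y$ with $0$ gives $e\|y\|\ge L\|y\|^2/2$, and hence $\|\nabla u(t,y)\|\le3e$. Wherever $\omega$ is differentiable, $\omega'=\pm\partial_tu(t,y)$ at a maximizer. Therefore

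$$|\omega'|\le Ce^2+O(n^{-1/2})\le CL\omega+O(n^{-1/2}).$$

By Grönwall's inequality, $\omega(0)=O(n^{-1/2})$. It follows that

$$F(0,x_0)=F(1,x_1)+H(\pi)+o(1),\qquad\nabla_xF(0,x_0)=\pi+o(1). \tag{19}$$

**Step 3: conclusion.** Let $(\hat W,\hat V)$ be the saddle point at $(0,x_0)$. Then (17), (19) and the variance bounds give (13). Since $\mathbb E\|A^{-1/2}g^T\hat W\|\le\sqrt p$, we get $\|A^{1/2}S\|\le C$ for large $n$, so $\|S\|\le C/\sqrt\mu$. The same holds for $T$. Consequently

$$\langle g,\hat W\rangle\approx-\langle S,\Lambda(\hat V^T\hat V)\rangle,\qquad\langle h,\hat V\rangle\approx\langle T,\Lambda^*(\hat W^T\hat W)\rangle .$$

At the saddle point, the two quadratic terms of (16) sum to $\approx H(\pi)$. So (19) and concentration of the value give

$$\langle g,\hat W\rangle+\langle h,\hat V\rangle+\psi(\hat W,\hat V)\approx\mathbb E\Phi .$$

Thus the left side of (14) is $\approx\mathbb E\Phi$ at $V=\hat V$. By first-order optimality, $\hat V$ maximizes $\langle h,V\rangle-\langle Q,\hat V^TV\rangle+\psi(\hat W,V)$ over $\mathcal S_v$, where $Q=\Lambda^*(S)+\mu I$. This function is within $\mu$ of the left side of (14), which proves (14). The proof of (15) is symmetric. ∎

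*Proof of Part 1.* Since $\xi$ is continuous on a compact set, $\|\xi-\xi^{(j)}\|\le\sqrt\mu$ uniformly for all large $j$. Fix such a $j$. Then $\xi(\rho)^T\xi(\rho')$ and $\xi^{(j)}(\rho)^T\xi^{(j)}(\rho')$ differ by at most $\mu$.

Let $O$ range over a finite $\mu$-net of $O(k)$ containing $I$. With fresh Gaussian matrices $\mathsf g',\mathsf h'$, set

$$g=\mathsf g\,\xi^{(j)}(\rho)+\mathsf g'\big(A-\xi^{(j)}(\rho)^T\xi^{(j)}(\rho)\big)^{1/2},\qquad h_O=\mathsf h\,O\eta(\sigma)+\sqrt\mu\,\mathsf h'.$$

Both second summands have norm $\lesssim0$. Each pair $(g,h_O)$ has the law in Lemma 3. Let $\hat W_O,\hat V_O$ be the corresponding points.

Gaussian regression gives $\mathsf g=gA^{-1}\xi^{(j)}(\rho)^T+\mathsf r$, where $\mathsf r$ is independent of $(g,h_O)$ and has independent centered rows of covariance $\preceq I/n$. So $\mathsf r^T\hat W_O=o(1)$. Treating $\mathsf h$ in the same way, (13) gives

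$$\mathsf g^T\hat W_O=-\xi^{(j)}(\rho)S+o(1),\qquad\mathsf h^T\hat V_O=O\eta(\sigma)T+o(1). \tag{20}$$

**Upper bound.** Let the minimizing player choose $\hat W=\hat W_I$, and write $\hat V=\hat V_I$. Expanding (6) with the help of (5) gives

$$a^T\xi(\hat V^T\hat V)^T\xi(V^TV)a\ge a^T\Lambda(\hat V^TV)a\qquad\text{for all }a\text{ and }V.$$

Since $S\succeq0$, (13) and (20) imply

$$\langle\mathsf g\,\xi^{(j)}(V^TV),\hat W\rangle\approx-\langle S,\xi(\hat V^T\hat V)^T\xi(V^TV)\rangle\le-\langle S,\Lambda(\hat V^TV)\rangle .$$

Also $\langle\mathsf h\,\eta(\hat W^T\hat W),V\rangle\approx\langle h_I,V\rangle$. By (14), $\phi\lesssim\mathbb E\Phi$.

**Lower bound.** Given $W$, let the maximizing player choose $\hat V_O$, where $O$ maximizes $\operatorname{tr}(O\eta(\sigma)T\eta(W^TW))$ over the net. With $\|\cdot\|_*$ the nuclear norm, (20) gives

$$\langle\mathsf h\,\eta(W^TW),\hat V_O\rangle\approx\|\eta(\sigma)T\eta(W^TW)\|_* .$$

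Stack the matrices $WM_\nu$, do the same for $\hat W_O$, and take polar decompositions. This shows that $\Lambda^*(\hat W_O^TW)=\eta(\hat W_O^T\hat W_O)\,E\,\eta(W^TW)$ for some $E$ with $\|E\|_{op}\le1$. The nuclear norm above is therefore $\gtrsim\langle T,\Lambda^*(\hat W_O^TW)\rangle$. Also $\langle\mathsf g\,\xi^{(j)}(\hat V_O^T\hat V_O),W\rangle\approx\langle g,W\rangle$. The net is finite, so these errors are uniform in $W$. By (15), $\phi\gtrsim\mathbb E\Phi$.

In the original scaling, we have shown that $\limsup_n\operatorname{err}(Y_j)/\sqrt n\le C\sqrt\mu$ for all large $j$. If $\xi=\xi^{(j)}$, the same $j$ works for every $\mu$. ∎

## Appendix C. Proofs of Theorem 3 and Lemma 1

*Proof of Theorem 3.* We use the following observation twice. If $\Theta\ne0$ is skew-symmetric, the bilinear form $(E,E')\mapsto\langle\Theta,E^TE'\rangle$ on matrices with $n$ rows has rank at least $2n$. So it cannot vanish on a subspace of codimension less than $n$.

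Fix $V,V'$. By (2) and continuity, $D$ is a nonnegative $C^2$ function of $(W,W')$ that vanishes on the diagonal. Its gradient vanishes there too. Differentiating along the diagonal gives $\nabla_W\nabla_{W'}D=-\nabla_W^2D$, so the mixed Hessian is symmetric at $W=W'$.

Let $\alpha$ and $\beta$ be the maps into $\mathbb R^{2m}$ that list the coefficient functions of $Y$ and $Z$. Suppose that $\beta(V)=\beta(V')$. For $E\in\ker d\alpha(W)$ we have $\partial_EY(W,V)=\partial_EY(W,V')$, and likewise for $Z$. On this kernel, the contributions of $Y$ and $Z$ to the mixed Hessian are therefore symmetric. Hence so is that of $X$. By (1),

$$\langle\Lambda(V^TV'-V'^TV),E^TE'\rangle=0\qquad\text{for }E,E'\in\ker d\alpha(W).$$

The kernel has codimension at most $2m<n$. Thus $\Lambda(V^TV'-V'^TV)=0$ whenever $\beta(V)=\beta(V')$.

Near a point where $d\beta$ has maximal rank, the level set of $\beta$ is a manifold of codimension at most $2m$. Differentiating in $V$ and in $V'$ along it gives $\Lambda(E^TE'-E'^TE)=0$ for tangent vectors $E,E'$. So for every skew $\Theta$, the form $\langle\Lambda^*(\Theta),E^TE'\rangle$ vanishes on the tangent space, and the observation gives $\Lambda^*(\Theta)=0$. Since $\Lambda$ preserves skew-symmetry, it vanishes on skew matrices.

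In (4), this reads $R_{\ell\ell'}(A_\ell^TA_{\ell'}-A_{\ell'}^TA_\ell)=0$, which gives the last claim. ∎

*Proof of Lemma 1.* A product map has the root $\langle Q,\rho\rangle^{1/2}P^{1/2}$, by the triangle inequality for $\|VQ^{1/2}\|$. Stacking $\sqrt{c_1}\,\xi_1$ on $\sqrt{c_2}\,\xi_2$ gives a root of $c_1\Lambda_1+c_2\Lambda_2$. The transformed map has the root $\xi(O\rho O^T)P^T$. Finally, if $\Lambda_i\to\Lambda$, the kernels $\xi_i(\rho)^T\xi_i(\rho')$ are bounded and equicontinuous, and any limit point is the kernel of a root of $\Lambda$. ∎

## Appendix D. Applications

### 1. Proof of Theorem 4

If the lower bound fails, Lemma 2 applies with $\epsilon_n=|r|/12$. Put $\Xi=\zeta_n(e_1e_1^T)+\zeta_n(e_2e_2^T)$.

Apply (9) to both Gram matrices, with $a=e_1$ and $a=e_2$. Each column of $\Xi$ has norm at most $1$ plus two error terms, so

$$\|\Xi\|\le\sqrt2+\theta^{(1)}+\theta^{(2)}+\theta^{(3)}+\theta^{(4)}+o_P(1).$$

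Now apply (10) with $a_\pm=(1,\pm1)^T/\sqrt2$ and the rows $B_1=(1,0)$, $B_2=(0,\pm1)$. For each of $a_+$ and $a_-$, choose the sign in $B_2$ so that $|B_1+B_2|_a^2=1+|r|$. Then

$$\|\Xi\|\ge\frac{\|\Xi a_+\|+\|\Xi a_-\|}{\sqrt2}\ge\sqrt{2(1+|r|)}-\sqrt2\,(\theta^{(5)}+\theta^{(6)})-o_P(1).$$

The six error variables are nonnegative and have mean at most $|r|/12$. Hence

$$(2-\sqrt2)|r|\le\sqrt{2(1+|r|)}-\sqrt2\le(4+2\sqrt2)|r|/12 .$$

This is false, since $2-\sqrt2>0.58$ and $(4+2\sqrt2)/12<0.57$.

For the upper bound, write $G_2=rG_1+\sqrt{1-r^2}\,G_2'$ with $G_2'$ independent of $G_1$. The entries of $G_2-G_2'$ are i.i.d. with variance at most $2r^2$. So replacing $G_2$ by $G_2'$ changes $\mathbb E\Phi$ by at most $\mathbb E\|G_2-G_2'\|_{op}\le2\sqrt2\,|r|\sqrt n$. Theorem 1 applies to $(G_1,G_2')$. ∎

### 2. Proof of Theorem 5

The map $\Lambda_r$ is affine in $r$, and $\Lambda_0$ is a sum of two product maps. Changing the sign of $v_2$ turns $r$ into $-r$. By Lemma 1, the values of $r$ with a root form an interval $[-r_*,r_*]$.

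**Part 1.** Let $u_1,u_2$ be unit vectors on the two lines, and $P=[u_1,u_2]$. Then $P^{-1}\Lambda_r(\rho)P^{-T}$ is the map of Theorem 4 with correlation $r\langle u_1,u_2\rangle$. By Theorems 2 and 4, it has no root when $r\ne0$.

**Part 2.** Write $\frac12(A_1^TA_2+A_2^TA_1)=N_+-N_-$ with $N_\pm\succeq0$. For symmetric $\rho$,

$$\Lambda_r(\rho)=\sum_{\ell=1}^2\rho_{\ell\ell}\big(A_\ell^TA_\ell-rN_+-rN_-\big)+r\sum_\pm(\rho_{11}+\rho_{22}\pm2\rho_{12})N_\pm .$$

For small $r>0$ this is a sum of product maps.

**Parts 3 and 4.** Suppose the PSD matrices $A_1,A_2$ commute. Take a common orthonormal eigenbasis $(u_i)$, and let $c_i\in\mathbb R^2$ list the two eigenvalues at $u_i$. Then

$$\Lambda_r(\rho)=\sum_i\langle R\circ c_ic_i^T,\rho\rangle\,u_iu_i^T$$

for all $\rho$, which is a sum of product maps. This gives $r_*=1$ and, with Theorems 1 and 3, proves Part 4.

Conversely, suppose that $A_1,A_2\succ0$ and $\Lambda_1$ has a root $\xi$. The matrix $A_1A_2^{-1}$ is diagonalizable over $\mathbb R$. Let $b,b'$ be eigenvectors with eigenvalues $\lambda\ne\lambda'$, and put $a=A_2^{-1}b$ and $a'=A_2^{-1}b'$.

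For a small row vector $V=(v_1,v_2)$, use the coordinates $x=\lambda v_1+v_2$ and $y=\lambda'v_1+v_2$, and write $z(x,y)=\xi(V^TV)$. We have $(v_1A_1+v_2A_2)a=xb$ and $(v_1A_1+v_2A_2)a'=yb'$. By (5),

$$\langle z(x,y)a,z(x,y)a'\rangle=xy\,\langle b,b'\rangle .$$

By (6), $z(x,y)a$ does not depend on $y$, and $z(x,y)a'$ does not depend on $x$. Also $z(-x,y)=z(x,-y)$, because $V$ and $-V$ have the same Gram matrix. So the left side is unchanged when $y$ changes sign, which forces $\langle b,b'\rangle=0$.

Thus $A_1A_2^{-1}$ has orthogonal eigenspaces. It is therefore symmetric, which means that $A_1$ and $A_2$ commute. ∎

### 3. Proof of Theorem 6

**A root at $r=3/5$.** Here $\Lambda(\rho)=3\rho+(\operatorname{tr}\rho)I$ on symmetric matrices. For (8), condition (5) follows from the Cayley–Hamilton identity $\rho^2+(\det\rho)I=(\operatorname{tr}\rho)\rho$.

For (6), let $z(V)=\xi(V^TV)$ on $\mathbb R^{4\times2}$. This map is continuous and positively homogeneous of degree one. It is smooth off the rank-deficient matrices, which a generic segment avoids. So it suffices to prove

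$$\dot z^T\dot z\preceq\Lambda(E^TE)$$

for the derivative $\dot z$ in any direction $E$, at any $V$ of rank two and norm one.

The derivative in the direction $V$ is $z$. Differentiating (5) then shows that $\Lambda(E^TE)-\dot z^T\dot z$ is unchanged when a multiple of $V$ is added to $E$. We may therefore assume that $\langle V,E\rangle=0$, so that $\operatorname{tr}\rho$ is stationary.

The inequality is invariant under orthogonal changes of basis on either side of $V$. So we may take $V$ to be $\operatorname{diag}(x_1,x_2)$ above two zero rows, with $x_i>0$ and $x_1^2+x_2^2=1$. The top block of $E$ then has the form $\begin{pmatrix}x_2\delta&\alpha\\ \beta&-x_1\delta\end{pmatrix}$. With $\gamma=x_1\alpha+x_2\beta$, the derivatives of $\rho$ and of $\sqrt{\det\rho}$ are

$$\begin{pmatrix}2x_1x_2\delta&\gamma\\ \gamma&-2x_1x_2\delta\end{pmatrix}\qquad\text{and}\qquad(x_2^2-x_1^2)\delta .$$

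Hence

$$\dot z^T\dot z=(\gamma^2+\delta^2)I\preceq(\alpha^2+\beta^2+\delta^2)I\preceq\|E\|^2I\preceq\Lambda(E^TE).$$

For $|r|\le3/5$, the map $\Lambda_r$ is a convex combination of $\Lambda_{3/5}$ and $\Lambda_{-3/5}$. It thus has a root with eight rows, and Theorem 2 gives a process of order $16$ with error $o(\sqrt n)$.

**No root beyond $3/5$.** With $\Delta=\operatorname{diag}(1,-1)$, we have on symmetric matrices

$$\Lambda_r(\rho)=\tfrac52(\operatorname{tr}\rho)I+\tfrac32\langle\Delta,\rho\rangle\Delta+\tfrac{5r}2\langle\Pi,\rho\rangle\Pi .$$

Suppose this has a root, with $r\ge0$. Conjugation by the orthogonal matrix $(\Delta+\Pi)/\sqrt2$ exchanges $\Delta$ and $\Pi$. Averaging $\Lambda_r$ with its conjugate, Lemma 1 gives a root $\xi$ of

$$\rho\mapsto(\tfrac52-\kappa)(\operatorname{tr}\rho)I+2\kappa\rho,\qquad\kappa=\frac{3+5r}4 .$$

Let $v(t)=(\cos t,\sin t)^T$ and $\chi(t)=\xi(vv^T)v$. By (5), the curve $\chi$ lies on the sphere of radius $\sqrt{5/2+\kappa}$. Since $\chi(\pi)=-\chi(0)$, its length on $[0,\pi]$ is at least $\pi\sqrt{5/2+\kappa}$.

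On the other hand, let $\tilde v=v(t+\epsilon)$. The increment $\tilde v-v$ is orthogonal to $v$ to first order, so (6) and (5) give

$$\|\chi(t+\epsilon)-\chi(t)\|\le\|(\xi(\tilde v\tilde v^T)-\xi(vv^T))\tilde v\|+\|\xi(vv^T)(\tilde v-v)\|\le2\sqrt{\tfrac52-\kappa}\;|\epsilon|+O(\epsilon^2).$$

So the length is at most $2\pi\sqrt{5/2-\kappa}$. The two bounds give $\kappa\le3/2$, that is, $r\le3/5$.

**The remaining claims.** The matrix $A_1^TA_2$ is not symmetric, so Theorem 3 excludes a Gordon pair when $r\ne0$.

A PSD $2\times2$ matrix $P$ satisfies $\langle\Delta,P\rangle^2+\langle\Pi,P\rangle^2\le(\operatorname{tr}P)^2$. By Cauchy–Schwarz, every sum of product maps therefore satisfies

$$|\langle\Delta,\Lambda(\Delta)\rangle|+|\langle\Pi,\Lambda(\Pi)\rangle|\le\operatorname{tr}\Lambda(I).$$

For $\Lambda_r$ this reads $6+10|r|\le10$, that is, $|r|\le2/5$. ∎

## References

[1] D. Akhtiamov, D. Bosch, R. Ghane, N. K. Varma and B. Hassibi. A novel Gaussian min-max theorem and its applications. arXiv:2402.07356.

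[2] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 1985.

[3] C. Thrampoulidis, S. Oymak and B. Hassibi. The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837.

[4] M. E. Mallory, K. H. Huang and M. Austern. Universality of high-dimensional logistic regression and a novel CGMT under dependence with applications to data augmentation. arXiv:2502.15752.

[5] D. Bosch and A. Panahi. A novel convex Gaussian min max theorem for repeated features. *AISTATS*, PMLR 258, 2025.

[6] R. Ghane, V. Malik and B. Hassibi. A convex Gaussian min-max theorem for matrix variables. arXiv:2612.44434.

[7] D. Bosch. A matrix Gordon inequality for non-convex min-max problems via nested Gibbs measures. arXiv:2612.20278.

[8] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

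[9] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[10] F. Guerra. Sum rules for the free energy in the mean field spin glass model. *Fields Inst. Commun.* 30, 2001.

[11] J.-C. Mourrat. Hamilton–Jacobi equations for mean-field disordered systems. *Ann. H. Lebesgue* 4, 2021.
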